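\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cc}{\check c}
\newcommand{\ch}{\hat c}

\title{When Does Ambiguity Narrow the Control Band?\\ Existence and Comparative Statics in Singular Cash Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted two-sided singular control of a cash reserve that follows a diffusion with ambiguous drift. The preferences include $\kappa$-ignorance and entropic penalties. Under a unimodality and growth condition on the primitives, we prove that a control band is the unique optimal policy. For constant volatility, the band shrinks with ambiguity at every level if and only if the two control costs are equal. Otherwise its width tends to infinity. If, in addition, the drift is affine and non-increasing and the holding cost is convex, then the minimal cost is strictly convex in the ambiguity parameter and the cheaper barrier changes direction at most once. For arithmetic Brownian motion with piecewise linear holding cost and $\kappa$-ignorance, we find both barriers in closed form up to an error $O(\kappa^{-1}\log\kappa)$ as $\kappa\to\infty$, and this order is attained.

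\medskip\noindent\textit{Keywords:} Singular control, Ambiguity, Cash management, Comparative statics
\end{abstract}

\section{Introduction}

A firm that pays to raise cash and pays to distribute it should leave its reserve alone until the reserve strays too far from target. In the Brownian storage model of \citet{HT83}, this principle takes the form of two reflecting barriers. The distance between them depends on the drift of the net cash flow, which a manager rarely knows well. In this paper we ask whether a manager who distrusts the estimated drift should use a narrower or a wider band.

Our starting point is \citet{AFHT}, henceforth AFHT. They give the decision maker (DM) the maxmin preferences of \citet{GS89}, in the $\kappa$-ignorance form of \citet{CE02}. Their Theorems~1 and~2 show that a band is optimal \emph{provided} that a free-boundary problem has a convex solution or, in an affine setting, that a system of seven equations can be solved. Whether such solutions exist is left open. For arithmetic Brownian motion (ABM) with piecewise linear holding costs, they find that ambiguity narrows the band when the parameters are symmetric, or when only the drift or only the holding costs are asymmetric. With unequal control costs, they find narrowing if the difference is small and a shift of the band if it is large.

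We remove the solvability hypothesis and determine how the band depends on the ambiguity parameter $\kappa$ over its whole range. Write $\ell$ and $u$ for the unit costs of raising and lowering the reserve.
\begin{enumerate}
\item If two explicit functions of the primitives are unimodal and diverge at the relevant ends of the state space, then the free-boundary problem has exactly one solution, and its band is the only optimal policy (Theorem~\ref{th:exist}). Convexity and affine structure are not needed. For ABM and the Ornstein--Uhlenbeck (OU) process, we obtain a necessary and sufficient condition for the seven equations to be solvable (Corollary~\ref{cor:seven}).
\item If, moreover, volatility is constant, then the barrier with the higher control cost always moves inward. Both barriers do so when $\ell=u$, whatever the asymmetry of the drift and the holding cost. When $\ell\ne u$, however small the difference, the width tends to infinity with $\kappa$ (Theorem~\ref{th:dich}).
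\item For ABM and OU with sufficiently steep convex holding costs, the minimal cost is strictly convex in $\kappa$. Consequently, the cheaper barrier moves inward up to a single turning point, which may be zero, and outward thereafter (Theorem~\ref{th:convex}).
\item In the ABM model of AFHT, both barriers are given by logarithmic formulas up to an error of sharp order $\kappa^{-1}\log\kappa$ (Theorem~\ref{th:abm} and Proposition~\ref{prop:large}). These formulas also show that more \emph{risk} can narrow the band (Proposition~\ref{prop:risk}).
\end{enumerate}
Theorems~\ref{th:exist}--\ref{th:convex} hold for a family of variational preferences \citep{MMR06} that contains both $\kappa$-ignorance and the entropic penalty of \citet{HS01}.

Without ambiguity, existence and uniqueness of a two-sided optimal control for linear diffusions were established by \citet{Mat12}, and single-peak conditions like ours are customary in that literature. \citet{GZ25} solve a two-sided problem with a risk-sensitive ergodic criterion. Under entropic ambiguity, problems with one free boundary are solved by \citet{Coh19}, \citet{CHS22} and \citet{CCY23}, who also study the dependence on the ambiguity parameter. We take the shooting method from this line of work. Our convexity proof adapts a known device from elliptic equations, namely that an infimal convolution of solutions is a supersolution; see \citet{ALL97} and \citet{Col05}.

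After AFHT, the work nearest to ours is \citet{ADF26}, on ergodic two-sided control of a jump-diffusion with ambiguous drift and jump intensity. They prove verification theorems and observe numerically that ambiguity can make the band wider and asymmetric. We do not treat jumps. For discounted diffusion problems, we prove when widening occurs and, for ABM, at what rate.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:exist} solves it. Section~\ref{sec:cs} gives the general comparative statics. Sections~\ref{sec:affine} and~\ref{sec:abm} specialize to affine drift and to ABM. Sections~\ref{sec:man} and~\ref{sec:concl} discuss the results.

\section{Cash-Management Model with Drift Ambiguity}\label{sec:model}

Let $E=(e_-,e_+)\subseteq\R$ be an open interval. The coefficients $\alpha:E\to\R$ and $\sigma:E\to(0,\infty)$ are locally Lipschitz and grow at most linearly. The holding cost $c:E\to[0,\infty)$ is continuous. The discount rate $\rho$ and the control costs $\ell,u$ are positive. Let $B$ be a Brownian motion on a filtered probability space that satisfies the usual conditions, with reference prior $\Pp$.

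A \emph{control policy} $(L,U)$ is a pair of adapted, right-continuous, non-decreasing processes with $L_{0-}=U_{0-}=0$. It is \emph{feasible} at $x\in E$ if
\[
\rd X_t=\alpha(X_t)\,\rd t+\sigma(X_t)\,\rd B_t+\rd L_t-\rd U_t,\qquad X_{0-}=x,
\]
has a unique strong solution which, together with its left limits, stays in a deterministic bounded subset of $E$. For $a<b$ in $E$, the \emph{control band policy} moves the initial state to the nearest point of $[a,b]$ and then reflects it at $a$ and $b$. The coefficients are Lipschitz on $[a,b]$, so the reflected equation has a pathwise unique strong solution \citep{Tan79}.

To describe ambiguity, fix an even convex function $h:\R\to[0,\infty)$ that vanishes exactly at $0$, and denote its right derivative by $h'$. For $\kappa\ge0$ define the penalty
\[
\gamma_\kappa(\theta)\triangleq\sup_{z\in\R}\{\theta z-\kappa h(z)\}.
\]
A \emph{density generator} is a progressively measurable process $\theta$ such that $\theta$ and $\gamma_\kappa(\theta)$ are bounded. On each finite horizon it defines a prior $\Pp^\theta$, equivalent to $\Pp$, under which $B_t+\int_0^t\theta_s\,\rd s$ is a Brownian motion. The worst-case cost and the minimal cost are
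\begin{align*}
J^{L,U}(x)&\triangleq\sup_\theta\lim_{T\to\infty}\Ep^\theta\Big[\int_{[0,T]}e^{-\rho t}\big\{(c(X_t)-\gamma_\kappa(\theta_t))\,\rd t+\ell\,\rd L_t+u\,\rd U_t\big\}\Big],\\
V_\kappa(x)&\triangleq\inf_{(L,U)\text{ feasible}}J^{L,U}(x).
\end{align*}
If $h(z)=|z|$, then $\gamma_\kappa$ is zero on $[-\kappa,\kappa]$ and infinite elsewhere, which is $\kappa$-ignorance. The model of AFHT is this case with
\begin{equation}\label{eq:pl}
c(x)=\ch\,x^++\cc\,x^-,\qquad \ch,\cc>0,
\end{equation}
where $x^\pm=\max(\pm x,0)$. If $h(z)=z^2/2$, then $\gamma_\kappa(\theta)=\theta^2/(2\kappa)$, which is the entropic penalty.

We use the notation
\begin{align*}
H(x,p)&\triangleq\alpha(x)p+\kappa h(\sigma(x)p),\\
\cN_\kappa\varphi(x)&\triangleq\tfrac12\sigma^2(x)\varphi''(x)+H(x,\varphi'(x))-\rho\varphi(x)+c(x),\\
g_p(x;\kappa)&\triangleq c(x)+H(x,p)-\rho px,\qquad g_-\triangleq g_{-\ell},\quad g_+\triangleq g_u,
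\end{align*}
and drop $\kappa$ when it is fixed. The reflection $x\mapsto-x$ gives a model of the same form with the two controls interchanged. This is what we mean below by ``symmetry''.

\section{A General Existence Theorem}\label{sec:exist}

\begin{assumption}\label{ass:uni}
There are $x_-,x_+\in E$ such that
\begin{enumerate}
\item $g_-$ is strictly decreasing on $(e_-,x_-]$ and non-decreasing on $[x_-,e_+)$,
\item $g_+$ is non-increasing on $(e_-,x_+]$ and strictly increasing on $[x_+,e_+)$, and
\item $g_-(x)\to\infty$ as $x\downarrow e_-$, and $g_+(x)\to\infty$ as $x\uparrow e_+$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:exist}
Let $\kappa\geq0$ and suppose that Assumption~\ref{ass:uni} holds. There is exactly one triple $(a,b,\varphi)$, with $a<b$ in $E$ and $\varphi\in C^2[a,b]$, such that
\begin{equation}\label{eq:fbp}
\cN\varphi=0\text{ on }[a,b],\qquad \varphi'(a)=-\ell,\quad\varphi'(b)=u,\quad\varphi''(a)=\varphi''(b)=0.
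\end{equation}
It satisfies $a<x_-$, $b>x_+$, and $-\ell<\varphi'<u$ on $(a,b)$. The minimal cost is
\begin{equation}\label{eq:V}
V(x)=\begin{cases}
-\ell x+g_-(a)/\rho&\text{if }x\le a,\\
\varphi(x)&\text{if }a<x<b,\\
ux+g_+(b)/\rho&\text{if }x\ge b.
\end{cases}
\end{equation}
For every initial state, the control band policy for $[a,b]$ is the unique optimal policy, and $\theta_t=-\kappa h'(\sigma(X_t)V'(X_t))$ generates a worst-case prior for it.
\end{theorem}

The proof rests on a sign rule for the differential equation.

\begin{lemma}\label{lem:sign}
Let $K(x,p)$ be continuous on $E\times\R$ and Lipschitz in $p$ on compact sets. Let $\varphi\in C^2$ solve
\begin{equation}\label{eq:ode}
\tfrac12\sigma^2\varphi''+K(x,\varphi')-\rho\varphi+c=0
\end{equation}
on an interval containing $x\neq y$. Put $p=\varphi'(y)$, $g(t)=c(t)+K(t,p)-\rho pt$, and
\[
f(t)=\tfrac12\sigma^2(y)\varphi''(y)+g(y)-g(t).
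\]
If $f\ge0$ between $y$ and $x$, then $(x-y)(\varphi'(x)-p)\ge0$, strictly unless $f$ vanishes identically there. The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
Let $q=\varphi'-p$ and write $K(t,\varphi'(t))-K(t,p)=m(t)q(t)$, with $m$ measurable and locally bounded. Equation \eqref{eq:ode} becomes $\frac12\sigma^2q'+mq=f+\rho\int_y^tq$. With $S(t)=\exp\int_y^t2m/\sigma^2$, this gives
\begin{equation}\label{eq:volterra}
q(x)=\frac1{S(x)}\int_y^x\frac{2S(t)}{\sigma^2(t)}\Big(f(t)+\rho\int_y^tq(s)\,\rd s\Big)\rd t.
\end{equation}
This is a Volterra equation with non-negative kernel, for $q$ to the right of $y$ and for $-q$ to the left of $y$. Every term of its convergent Neumann series has the sign of $f$. The first term is non-zero unless $f$ vanishes identically between $y$ and $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
We first derive the gradient bounds, then construct a solution, and finally verify optimality.

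\medskip\noindent\textbf{1.} Let $K$ agree with $H$ at $p=-\ell$ and $p=u$. Suppose that $\varphi$ solves \eqref{eq:ode} on $[a,b]$, with $\varphi'(a)=-\ell$ and $\varphi'(b)=u$. We claim that $\varphi''(a)=0$ implies $a<x_-$ and $\varphi'>-\ell$ on $(a,b]$.

If $a\ge x_-$, Lemma~\ref{lem:sign} gives $\varphi'\le-\ell$ on $[a,b]$, which is false. So $a<x_-$, and the lemma gives $\varphi'>-\ell$ on $(a,x_-\wedge b]$. If $\varphi'$ first returned to $-\ell$ at some $y>x_-$, then $\varphi''(y)\le0$. The lemma would give $\varphi'\le-\ell$ on $[y,b]$, which is again false. This proves the claim. By symmetry, $\varphi''(b)=0$ implies $b>x_+$ and $\varphi'<u$ on $[a,b)$.

\medskip\noindent\textbf{2.} Take $K(x,p)=H(x,(p\vee(-\ell))\wedge u)$. For $a\le x_-$, let $\varphi_a$ solve \eqref{eq:ode} with
\[
\varphi_a'(a)=-\ell,\qquad\rho(\varphi_a(a)+\ell a)=g_-(a),
\]
so that $\varphi_a''(a)=0$. The equation is globally Lipschitz in $(\varphi,\varphi')$, locally uniformly in $x$. Hence $\varphi_a$ exists on $E$ and depends continuously on $a$ in $C^1_{\rm loc}(E)$. Let
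\[
\cA=\{a\le x_-:\varphi_a'(x)=u\text{ for some }x>a\}.
\]
For $a\in\cA$, let $b_a$ be the first such $x$. Step~1 shows that $x_-\notin\cA$.

The set $\cA$ is not empty. Indeed, $\varphi_a'>-\ell$ on $(a,x_-]$ by Lemma~\ref{lem:sign}, so
\begin{equation}\label{eq:blow}
\varphi_a(x_-)\ge g_-(a)/\rho-\ell x_-\to\infty\qquad\text{as }a\downarrow e_-.
\end{equation}
Fix $y<x_-$. If $\cA$ were empty, then $-\ell<\varphi_a'<u$ on $[y,x_-]$ for all $a<y$. Then $\varphi_a\to\infty$ uniformly on that interval, and \eqref{eq:ode} would give $\varphi_a''\to\infty$ uniformly. This contradicts the bounds on $\varphi_a'$.

For $a\in\cA$ we have $\varphi_a''(b_a)\ge0$, and $\varphi_a(x)-ux$ decreases on $[a,b_a]$. Therefore
\[
g_+(b_a)\le\rho(\varphi_a(b_a)-ub_a)\le g_-(a)-\rho(\ell+u)a.
\]
Let $a_n\in\cA$ converge to $a^*=\sup\cA$. Since $g_+$ diverges at $e_+$, the points $b_{a_n}$ stay in a compact subset of $E$. Continuous dependence gives $a^*\in\cA$, and thus $a^*<x_-$.

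If $\varphi_{a^*}''(b_{a^*})>0$, then $\varphi_{a^*}'$ exceeds $u$ just beyond $b_{a^*}$. So does $\varphi_a'$ for $a$ slightly larger than $a^*$, contrary to the definition of $a^*$. Hence $\varphi_{a^*}''(b_{a^*})=0$. By Step~1 the truncation in $K$ is inactive on $[a^*,b_{a^*}]$, and we have solved \eqref{eq:fbp}.

\medskip\noindent\textbf{3.} Take any solution of \eqref{eq:fbp}. It satisfies $\rho(\varphi(a)+\ell a)=g_-(a)$ and $\rho(\varphi(b)-ub)=g_+(b)$, so the right-hand side of \eqref{eq:V} extends it to a function $\varphi\in C^2(E)$. We have $\cN\varphi(x)=g_-(x)-g_-(a)$ for $x<a$, and $\cN\varphi(x)=g_+(x)-g_+(b)$ for $x>b$. Step~1 now gives
\begin{equation}\label{eq:hjb}
\cN\varphi\ge0\quad\text{and}\quad-\ell\le\varphi'\le u\quad\text{on }E.
\end{equation}
Moreover, $\cN\varphi=0$ exactly on $[a,b]$, $\varphi'=-\ell$ exactly on $(e_-,a]$, and $\varphi'=u$ exactly on $[b,e_+)$.

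Fix a feasible policy and a density generator. Set
\begin{align*}
p_t&=\int_0^1\varphi'\big(X_{t-}+s(X_t-X_{t-})\big)\,\rd s,\\
z_t&=\sigma(X_t)\varphi'(X_t),\qquad F_t=\kappa h(z_t)+\theta_tz_t+\gamma_\kappa(\theta_t).
\end{align*}
Fenchel's inequality gives $F_t\ge0$, with equality for $\theta_t=-\kappa h'(z_t)$. This choice is a density generator, because $z$ is bounded. It\^o's formula under $\Pp^\theta$ yields
\begin{align}
&\Ep^\theta\Big[\int_{[0,T]}e^{-\rho t}\{(c(X_t)-\gamma_\kappa(\theta_t))\rd t+\ell\,\rd L_t+u\,\rd U_t\}+e^{-\rho T}\varphi(X_T)\Big]\nonumber\\
&\quad=\varphi(x)+\Ep^\theta\Big[\int_{[0,T]}e^{-\rho t}\{(\cN\varphi(X_t)-F_t)\rd t+(\ell+p_t)\rd L_t+(u-p_t)\rd U_t\}\Big].\label{eq:ito}
\end{align}
The terminal term vanishes as $T\to\infty$, since $\varphi(X)$ is bounded. For the band policy, only $-F_t\le0$ remains in the last integral, so its worst-case cost is at most $\varphi(x)$. For any feasible policy, the choice $\theta_t=-\kappa h'(z_t)$ and \eqref{eq:hjb} give $J^{L,U}(x)\ge\varphi(x)$. Thus $V=\varphi$, the band policy is optimal, and the stated generator attains its worst-case cost. The triple is unique because $(a,b)=\{-\ell<V'<u\}$.

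\medskip\noindent\textbf{4.} Let $(L,U)$ be optimal and again take $\theta_t=-\kappa h'(z_t)$. The three non-negative terms in the last integral of \eqref{eq:ito} must vanish for every $T$, under $\Pp^\theta$ and hence under $\Pp$. The first, with right-continuity, forces $X_t\in[a,b]$ for all $t\ge0$. The second allows $L$ to increase only when $X_{t-}$ and $X_t$ are both at most $a$. The third allows $U$ to increase only when both are at least $b$. So the initial state is moved to the nearest point of $[a,b]$, and afterwards $(X,L,U)$ solves the reflected equation. Pathwise uniqueness completes the proof.
\end{proof}

\section{Comparative Statics of Ambiguity}\label{sec:cs}

Write $a(\kappa)$ and $b(\kappa)$ for the optimal barriers and $\Delta(\kappa)\triangleq b(\kappa)-a(\kappa)$ for the width. By \eqref{eq:V}, the barriers can be read off from the intercepts of the two affine tails of $V_\kappa$. A bound on the cost function therefore gives a bound on the barriers. The next lemma supplies such bounds.

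\begin{lemma}\label{lem:comp}
Suppose that Assumption~\ref{ass:uni} holds, and let $y<z$ in $E$. Let $\psi\in C^2[y,z]$ satisfy $\cN_\kappa\psi\le0$, $\psi'(y)=-\ell$ and $\psi'(z)=u$, and extend it affinely to a $C^1$ function on $E$. Then $V_\kappa\le\psi$ on $E$. The inequality is strict everywhere unless $\cN_\kappa\psi\equiv0$ on $[y,z]$.
\end{lemma}

\begin{proof}
Let $D=V_\kappa-\psi$. By \eqref{eq:hjb}, $D'\ge0$ on $(e_-,y]$ and $D'\le0$ on $[z,e_+)$, so $D$ attains its maximum in $[y,z]$. On that interval, for some bounded function $m$,
\[
\tfrac12\sigma^2D''+mD'-\rho D=\cN_\kappa V_\kappa-\cN_\kappa\psi\ge0.
\]
A non-constant solution of this inequality can attain a non-negative maximum only at an endpoint, and its outward derivative there is strictly positive \citep[Chapter~1, Theorems~3 and~4]{PW67}. But $D'(y)\ge0\ge D'(z)$. So $\max D\ge0$ forces $D$ to be constant on $[y,z]$, and the display then gives $D=0$ and $\cN_\kappa\psi=0$ there.
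\end{proof}

\begin{theorem}\label{th:dich}
\begin{enumerate}
\item Let Assumption~\ref{ass:uni} hold at $\kappa_0$ and at $\kappa_1$, where $0\le\kappa_0<\kappa_1$. If $\ell\ge u$ and $\sigma$ is non-increasing, then $a(\kappa_0)<a(\kappa_1)$. If $u\ge\ell$ and $\sigma$ is non-decreasing, then $b(\kappa_0)>b(\kappa_1)$.
\item Let $E=\R$, let $\sigma$ be constant, and let Assumption~\ref{ass:uni} hold at $\kappa=0$. Then it holds at every $\kappa$, and:
\begin{itemize}
\item if $\ell=u$, then $a$ is strictly increasing and $b$ is strictly decreasing;
\item if $\ell>u$, then $a$ is strictly increasing and bounded, and $b(\kappa)\to\infty$ as $\kappa\to\infty$;
\item if $\ell<u$, then $b$ is strictly decreasing and bounded, and $a(\kappa)\to-\infty$ as $\kappa\to\infty$.
\end{itemize}
In particular, $\Delta$ is non-increasing on $[0,\infty)$ if and only if $\ell=u$. Otherwise $\Delta(\kappa)\to\infty$.
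\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} By symmetry it suffices to treat $\ell\ge u$ with $\sigma$ non-increasing. Put $a_i=a(\kappa_i)$, $\delta=\kappa_1-\kappa_0$ and $M=h(\ell\sigma(a_0))>0$. On the band for $\kappa_0$, the function $\psi=V_{\kappa_0}+\delta M/\rho$ satisfies
\[
\cN_{\kappa_1}\psi=\delta\big(h(\sigma V_{\kappa_0}')-M\big)\le0,
\]
with strict inequality at a zero of $V'_{\kappa_0}$. Lemma~\ref{lem:comp} gives $V_{\kappa_1}<\psi$ on $E$. Evaluating to the left of both bands, we obtain
\[
g_-(a_1;\kappa_1)<g_-(a_0;\kappa_0)+\delta M=g_-(a_0;\kappa_1).
\]
The function $g_-(\cdot;\kappa_1)=g_-(\cdot;\kappa_0)+\delta h(\ell\sigma(\cdot))$ is decreasing on $(e_-,a_0]$. Hence $a_1>a_0$.

\medskip\noindent\textbf{2.} For constant $\sigma$, changing $\kappa$ only adds constants to $g_\pm$. So Assumption~\ref{ass:uni} holds for every $\kappa$ with the same $x_\pm$, and the monotonicity claims follow from part~1. Let $\ell>u$. Then $a(0)\le a(\kappa)<x_-$. Since $V_\kappa(x)+\ell x$ is non-decreasing, \eqref{eq:V} gives $g_+(b;\kappa)+\rho(\ell+u)b\ge g_-(a;\kappa)$. Therefore
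\[
g_+(b(\kappa);0)+\rho(\ell+u)b(\kappa)\ge g_-(x_-;0)+\kappa\big(h(\sigma\ell)-h(\sigma u)\big).
\]
The right-hand side tends to infinity, because $h$ is strictly increasing on $[0,\infty)$. The left-hand side is a fixed continuous function of $b(\kappa)$, and $b(\kappa)>x_+$. Hence $b(\kappa)\to\infty$. The case $\ell<u$ is symmetric.
\end{proof}

To interpret the result, note that an extra unit of ambiguity costs the firm $h(\sigma V'(x))$ per unit of time at state $x$. With constant volatility this exposure is greatest at the expensive barrier, so the DM becomes less willing to wait there. At the cheap barrier, intervention may push the firm towards states of \emph{higher} exposure, and the DM then postpones it. That cannot happen when $\ell=u$. The theorem also shows that narrowing for nearly equal costs, as described in Proposition~9 of AFHT, cannot hold for all $\kappa$ unless the costs are exactly equal.

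\section{Affine Drift and Convex Holding Costs}\label{sec:affine}

We now describe the whole path of the cheaper barrier for ABM and the OU process.

\begin{assumption}\label{ass:aff}
$E=\R$, $\sigma$ is constant, and $\alpha(x)=\alpha_0-\beta x$ with $\beta\ge0$. The holding cost is convex and, with $r\triangleq\rho+\beta$, its limiting slopes satisfy $c'(-\infty)<-r\ell$ and $c'(+\infty)>ru$.
\end{assumption}

Here $g_p(x)=c(x)-rpx+\alpha_0p+\kappa h(\sigma p)$ is convex in $x$. Put
\[
G_-(x)\triangleq c(x)+r\ell x,\qquad G_+(x)\triangleq c(x)-rux.
\]
Assumption~\ref{ass:uni} holds for every $\kappa$, with $x_-$ the smallest minimizer of $G_-$ and $x_+$ the largest minimizer of $G_+$.

\begin{lemma}\label{lem:strict}
Under Assumption~\ref{ass:aff}, $V''>0$ on $(a,b)$. In particular, $V'$ has a unique zero $x^*$.
\end{lemma}

\begin{proof}
Suppose that $V''(y)\le0$ at some $y\in(a,b)$, and let $p=V'(y)\in(-\ell,u)$. By convexity, $g_p\ge g_p(y)$ on all of $[y,\infty)$ or on all of $(-\infty,y]$. Lemma~\ref{lem:sign} gives $u=V'(b)\le p$ in the first case and $-\ell=V'(a)\ge p$ in the second. Both are impossible.
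\end{proof}

For ABM and OU, this settles the hypothesis of Theorem~2 in AFHT. Take $h=|\cdot|$ and the cost \eqref{eq:pl}. Their system asks for points $a<x^*<b$ and for solutions $\varphi_\pm$ on $\R$ of
\[
\tfrac12\sigma^2\varphi_\pm''+(\alpha(x)\pm\kappa\sigma)\varphi_\pm'-\rho\varphi_\pm+c=0,
\]
each containing two free constants, such that
\begin{equation}\label{eq:seven}
\begin{gathered}
\varphi_-'(a)=-\ell,\quad\varphi_+'(b)=u,\quad\varphi_-''(a)=\varphi_+''(b)=0,\\
\varphi_-'(x^*)=\varphi_+'(x^*)=0,\quad\varphi_-''(x^*)=\varphi_+''(x^*).
\end{gathered}
\end{equation}

\begin{cor}\label{cor:seven}
Let $E=\R$, let $\sigma$ be constant, let $\alpha(x)=\alpha_0-\beta x$ with $\beta\ge0$, and let $c$ be given by \eqref{eq:pl}. For any $\kappa\ge0$, system \eqref{eq:seven} has a solution if and only if $\cc>(\rho+\beta)\ell$ and $\ch>(\rho+\beta)u$. The solution is then unique.
\end{cor}

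\begin{proof}
See Appendix~\ref{app:seven}.
\end{proof}

For the next result, let $Q_\kappa$ be the unique function with Lipschitz derivative that solves, almost everywhere on the optimal band, the linear problem
\begin{equation}\label{eq:Q}
\tfrac12\sigma^2Q''+\big(\alpha(x)+\kappa\sigma h'(\sigma V_\kappa')\big)Q'-\rho Q+h(\sigma V_\kappa')=0,\qquad Q'(a)=Q'(b)=0.
\end{equation}
Existence and uniqueness are checked in Appendix~\ref{app:diff}. We extend $Q_\kappa$ by constants outside the band. It is the expected discounted exposure $h(\sigma V_\kappa'(X_t))$ under the optimal policy and the worst-case prior.

\begin{theorem}\label{th:convex}
Suppose that Assumption~\ref{ass:aff} holds.
\begin{enumerate}
\item For every $x$, the map $\kappa\mapsto V_\kappa(x)$ is strictly convex and differentiable on $[0,\infty)$, with derivative $Q_\kappa(x)$. The maps $\kappa\mapsto G_-(a(\kappa))$ and $\kappa\mapsto G_+(b(\kappa))$ are also strictly convex, and
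\begin{equation}\label{eq:deriv}
\frac{\rd}{\rd\kappa}G_-(a(\kappa))=\rho Q_\kappa(a(\kappa))-h(\sigma\ell),\qquad
\frac{\rd}{\rd\kappa}G_+(b(\kappa))=\rho Q_\kappa(b(\kappa))-h(\sigma u).
\end{equation}
\item If $\ell>u$, there is a unique $\kappa^*\in[0,\infty)$ such that $b$ is strictly decreasing on $[0,\kappa^*]$ and strictly increasing on $[\kappa^*,\infty)$. We have $\kappa^*>0$ if and only if $\rho Q_0(b(0))<h(\sigma u)$. In that case $\kappa^*$ is the only root of $\rho Q_\kappa(b(\kappa))=h(\sigma u)$. The symmetric statement holds for $-a$ if $\ell<u$.
\item If $c$ is given by \eqref{eq:pl}, then $b$, $-a$ and $\Delta$ are strictly convex in $\kappa$. If also $\ell\ne u$, the width has a unique minimizer in $[0,\infty)$ and increases strictly to infinity beyond it.
\end{enumerate}
\end{theorem}

\begin{proof}
We combine two cost functions at points of equal marginal cost and apply Lemma~\ref{lem:comp}.

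\medskip\noindent\textbf{1.} Take $\kappa_1\ne\kappa_2$ and weights $\lambda_1,\lambda_2>0$ with sum one, and let $\kappa=\sum_i\lambda_i\kappa_i$. Write $W_i=V_{\kappa_i}$, with band $[a_i,b_i]$. By Lemma~\ref{lem:strict}, the restriction of $W_i'$ to this band has an inverse $\chi_i:[-\ell,u]\to[a_i,b_i]$. Put $w_i(p)=W_i''(\chi_i(p))$. This function is continuous, positive on $(-\ell,u)$, and zero at both endpoints. On $(-\ell,u)$ we have $\chi_i'=1/w_i$. Define $\psi$ by
\[
\chi(p)=\sum_i\lambda_i\chi_i(p),\qquad\psi(\chi(p))=\sum_i\lambda_iW_i(\chi_i(p)).
\]
Differentiating in $p$ gives
\[
\psi'(\chi(p))=p,\qquad\psi''(\chi(p))=\Big(\sum_i\frac{\lambda_i}{w_i(p)}\Big)^{-1}.
\]
The last expression tends to zero at both endpoints. So $\psi$ is $C^2$ on $[\chi(-\ell),\chi(u)]$, with boundary slopes $-\ell$ and $u$.

Subtract $\sum_i\lambda_i\cN_{\kappa_i}W_i(\chi_i(p))=0$ from $\cN_\kappa\psi(\chi(p))$. At a fixed $p$, the function $H$ is affine in $(x,\kappa)$, so its terms cancel. What remains is
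\begin{equation}\label{eq:super}
\cN_\kappa\psi(\chi)=\frac{\sigma^2}2\Big[\Big(\sum_i\frac{\lambda_i}{w_i}\Big)^{-1}-\sum_i\lambda_iw_i\Big]+\Big[c(\chi)-\sum_i\lambda_ic(\chi_i)\Big].
\end{equation}
The first bracket is non-positive by the inequality between harmonic and arithmetic means. The second is non-positive because $c$ is convex.

\medskip\noindent\textbf{2.} Suppose that \eqref{eq:super} vanishes identically. Then $w_1=w_2$, so $\chi_2-\chi_1$ is a constant $d$. Also, $c$ is affine between $x$ and $x+d$ for every $x\in[a_1,b_1]$. If $d\ne0$, these overlapping intervals show that $c$ is affine on $[a_1,b_1]$. This is impossible: its right slope at $a_1<x_-$ is below $-r\ell$, and its left slope at $b_1>x_+$ is above $ru$. If $d=0$, then $W_1-W_2$ is constant. Subtracting the two equations shows that $(\kappa_1-\kappa_2)h(\sigma p)$ is constant on $[-\ell,u]$, which is also impossible.

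Lemma~\ref{lem:comp} therefore gives $V_\kappa<\psi$ on $\R$, with $\psi$ extended affinely. Since each $W_i$ is convex,
\[
\sum_i\lambda_iW_i(x)\ge\psi(\chi(p))+p(x-\chi(p))\qquad\text{for all }x\in\R,\ p\in[-\ell,u].
\]
For $p=\psi'(x)$ the right-hand side equals $\psi(x)$. Thus $V_\kappa(x)<\sum_i\lambda_iV_{\kappa_i}(x)$, which is strict convexity. Differentiability is proved in Appendix~\ref{app:diff}.

\medskip\noindent\textbf{3.} By \eqref{eq:V}, for $x\ge b(\kappa)$,
\begin{equation}\label{eq:tail}
G_+(b(\kappa))=\rho(V_\kappa(x)-ux)-\alpha_0u-\kappa h(\sigma u).
\end{equation}
Choosing $x$ to the right of the three bands in Step~1 shows that $G_+(b(\kappa))$ is strictly convex. It is therefore bounded above on compact intervals, and so is $b(\kappa)$. A single $x$ can then be used in \eqref{eq:tail} on a neighborhood of any $\kappa$, which gives \eqref{eq:deriv}. The lower barrier is symmetric.

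If $\ell>u$, Theorem~\ref{th:dich} gives $G_+(b(\kappa))\to\infty$. This strictly convex differentiable function thus has a unique minimizer $\kappa^*$ on $[0,\infty)$, determined by the sign of its derivative. Part~2 follows because $G_+$ is strictly increasing on $[x_+,\infty)$.

For the cost \eqref{eq:pl} we have $x_\pm=0$, so $G_+(b)=(\ch-ru)b$ and $G_-(a)=(\cc-r\ell)(-a)$. Together with Theorem~\ref{th:dich}, this proves part~3.
\end{proof}

Formula \eqref{eq:deriv} says that a barrier moves inward when the exposure at that barrier exceeds the discounted average exposure that follows it, and outward when the reverse is true. Whether $\kappa^*$ is positive can be decided from the model without ambiguity.

\section{Explicit Barriers with Arithmetic Brownian Motion}\label{sec:abm}

Throughout this section, $E=\R$, the coefficients $\alpha$ and $\sigma$ are constant, $h=|\cdot|$, and $c$ is given by \eqref{eq:pl} with $\cc>\rho\ell$ and $\ch>\rho u$. Then $a<0<b$. Put $k\triangleq\kappa\sigma$ and $\mu_\pm\triangleq k\pm\alpha$. For $k>|\alpha|$, define
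\[
\xi_b\triangleq\frac{\mu_-}{\rho}\log\frac{\ch+\rho\ell}{\ch+\rho u\mu_+/\mu_-},\qquad
\xi_a\triangleq\frac{\mu_+}{\rho}\log\frac{\cc+\rho u}{\cc+\rho\ell\mu_-/\mu_+}.
\]
The sign of $\xi_b$ is that of $\ell\mu_--u\mu_+$, and $\xi_a$ has the opposite sign.

\begin{theorem}\label{th:abm}
There is a constant $C$, depending only on $\rho,\ell,u,\cc,\ch$, such that for all $\kappa>0$ with $\kappa\sigma\ge2|\alpha|$,
\[
0<b-\xi_b^+\le C\varepsilon,\qquad0<-a-\xi_a^+\le C\varepsilon,\qquad\text{where }\varepsilon\triangleq\frac{\sigma\log(2+\kappa)}{\kappa}.
\]
\end{theorem}

\begin{proof}
We have $k/2\le\mu_\pm\le3k/2$ and $H(p)=\mu_+p^++\mu_-p^-=-\mu_-p+2kp^+$. On the band define
\[
Y\triangleq\rho V-c=\tfrac12\sigma^2V''+H(V')\ge0.
\]
Let $\eta=\min(\cc-\rho\ell,\ch-\rho u)$ and $\Gamma=\max(\cc+\rho u,\ch+\rho\ell)$. Since $Y'=\rho V'-c'$ away from zero,
\begin{equation}\label{eq:Y}
Y(a)=\mu_-\ell,\quad Y(b)=\mu_+u,\quad\eta\le Y'\le\Gamma\text{ on }(a,0),\quad\eta\le-Y'\le\Gamma\text{ on }(0,b).
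\end{equation}

\noindent\textbf{1.} Let $T=\min(0,x^*)-a$ and $q(t)=V'(a+t)+\ell$. For $0\le t\le T$ we have $V'(a+t)\le0$, and so
\[
\tfrac12\sigma^2q'(t)=\mu_-q(t)+Y(a+t)-Y(a)\ge\mu_-q(t)+\eta t.
\]
Let $\nu=2\mu_-/\sigma^2\ge\kappa/\sigma$. Integration gives $\ell\ge q(T)\ge\eta(e^{\nu T}-1-\nu T)/(\mu_-\nu)$. Hence $e^{\nu T}-1-\nu T\le9\ell\kappa^2/(2\eta)$. Since $e^s-1-s\ge e^s/2$ for $s\ge2$, we get $\nu T\le C\log(2+\kappa)$. Together with the symmetric estimate, this gives
\begin{equation}\label{eq:layer}
\min(0,x^*)-a\le C\varepsilon,\qquad b-\max(0,x^*)\le C\varepsilon.
\end{equation}

\noindent\textbf{2.} Put $Z=\ch+\rho Y/\mu_-\ge\ch$. On $(0,b)$,
\[
-\frac{\mu_-}\rho Z'=\ch-\rho V'=Z-\frac\rho{\mu_-}\Big(\tfrac12\sigma^2V''+2k(V')^+\Big).
\]
Divide by $Z$ and integrate. As $Z(b)=\ch+\rho u\mu_+/\mu_-$, we obtain the identity
\begin{equation}\label{eq:exact}
b-\xi_b=\frac{\mu_-}\rho\log\frac{Z(0)}{\ch+\rho\ell}+\frac\rho{\mu_-}\int_0^b\frac{\frac12\sigma^2V''+2k(V')^+}{Z}\,\rd x.
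\end{equation}
Here $Z(0)=\ch+\rho\ell+\rho(Y(0)-Y(a))/\mu_-$, so by \eqref{eq:Y} the first term lies in $(0,\Gamma|a|/\ch]$. The integral is non-negative. Thus $b>\xi_b$ and, by symmetry, $-a>\xi_a$. Since $a<0<b$, both lower bounds follow.

\medskip\noindent\textbf{3.} For the upper bounds we may assume, by symmetry, that $x^*\ge0$. Then \eqref{eq:layer} gives $-a-\xi_a^+\le|a|\le C\varepsilon$ and $b-x^*\le C\varepsilon$. From \eqref{eq:exact},
\[
b-\xi_b^+\le b-\xi_b\le\frac{\Gamma|a|}{\ch}+\frac\rho{\ch}\Big(\frac{\sigma(\ell+u)}{\kappa}+4u(b-x^*)\Big).
\]
This is at most $C\varepsilon$ after enlarging $C$.
\end{proof}

\begin{proposition}[Comparative statics of large ambiguity]\label{prop:large}
Fix all parameters except $\kappa$, and let $\kappa\to\infty$.
\begin{enumerate}
\item If $\ell>u$, then $a(\kappa)\to0$ and $\displaystyle\frac{b(\kappa)}\kappa\to\frac\sigma\rho\log\frac{\ch+\rho\ell}{\ch+\rho u}$. The case $\ell<u$ is symmetric.
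\item If $\ell=u$, then $\displaystyle a(\kappa)\uparrow-\frac{2u\alpha^+}{\cc+\rho u}$ and $\displaystyle b(\kappa)\downarrow\frac{2u\alpha^-}{\ch+\rho u}$.
\item If $\ell=u$ and $\alpha=0$, then $\displaystyle\Delta(\kappa)\sim\frac{2\sigma\log\kappa}\kappa$.
\end{enumerate}
Thus the width tends to zero if and only if $\ell=u$ and $\alpha=0$, and the order of the error in Theorem~\ref{th:abm} cannot be improved in general.
\end{proposition}

\begin{proof}
Part~1 follows from Theorem~\ref{th:abm}, because $\mu_+/\mu_-\to1$. If $\ell=u$, then
\begin{equation}\label{eq:equal}
\xi_b=-\frac{\mu_-}\rho\log\Big(1+\frac{2\alpha\rho u}{\mu_-(\ch+\rho u)}\Big),
\end{equation}
which tends to $-2\alpha u/(\ch+\rho u)$. With the symmetric limit and Theorem~\ref{th:dich}, this gives part~2.

In part~3 we have $\xi_a=\xi_b=0$ and $\frac12\sigma^2V''=k(u-|V'|)+(Y-ku)$. By \eqref{eq:Y},
\[
\eta\min(x-a,b-x)\le Y(x)-ku\le\Gamma\Delta.
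\]
Substitute $p=V'(x)$, so that $\rd x=\rd p/V''$. Use the upper bound for $Y-ku$ on the whole band, and the lower bound at points whose distance from both barriers is at least $1/\kappa$. This yields
\[
\frac\sigma\kappa\log\Big(1+\frac{\kappa\sigma u}{\Gamma\Delta}\Big)\le\Delta\le\frac2\kappa+\frac\sigma\kappa\log\Big(1+\frac{\kappa^2\sigma u}\eta\Big).
\]
The upper bound is asymptotic to $2\sigma\kappa^{-1}\log\kappa$. Inserting it into the left-hand side gives a lower bound with the same asymptotics.
\end{proof}

\begin{proposition}[Comparative statics of risk]\label{prop:risk}
If $\alpha=0$, both barriers are proportional to $\sigma$. If $\alpha\ne0$ and $\ell=u$, then for every sufficiently large $\kappa$ there are $\sigma_1<\sigma_2$ such that the band is strictly narrower at $\sigma_2$ than at $\sigma_1$.
\end{proposition}

\begin{proof}
Let $\alpha=0$. If $(a,b,\varphi)$ solves \eqref{eq:fbp} with volatility one, then $(\sigma a,\sigma b,\sigma\varphi(\cdot/\sigma))$ solves it with volatility $\sigma$.

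For the second claim, assume by symmetry that $\alpha<0$. Put $d=2|\alpha|\rho u/(\ch+\rho u)$. For $k\ge2|\alpha|$ we have $\xi_a<0$ and, by \eqref{eq:equal},
\[
\xi_b=\frac1\rho\sum_{n\ge1}\frac{d^n}{n(k+|\alpha|)^{n-1}}.
\]
This is positive and strictly decreasing in $k$. Fix $2|\alpha|\le k_1<k_2$ and set $\sigma_i=k_i/\kappa$. By Theorem~\ref{th:abm}, the width at $\sigma_i$ tends to $\xi_b(k_i)$ as $\kappa\to\infty$, and $\xi_b(k_2)<\xi_b(k_1)$.
\end{proof}

The statement that risk expands the band, in Proposition~1 of AFHT, therefore needs a restriction on the parameters. Zero reference drift is sufficient.

\section{Managerial Implication}\label{sec:man}

A firm should compare its two transaction costs before it tightens its cash limits in response to ambiguity. Suppose that volatility is constant, Assumption~\ref{ass:uni} holds, and raising cash costs more than paying it out. Then more ambiguity always calls for earlier refinancing, but enough ambiguity also calls for later payouts.

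The reversal can be quantified for parameters used by AFHT: $\alpha=0$, $\rho=0.1$, $\ell=4$, $u=2$ and $\cc=\ch=1$. Without ambiguity, and with $\omega=\sqrt{2\rho}/\sigma$, the marginal cost is $-10+6\cosh\omega(x-a)$ on $[a,0]$ and $10-8\cosh\omega(b-x)$ on $[0,b]$. Matching values and slopes at zero gives $\cosh(\omega\Delta(0))=25/8$, so $\Delta(0)\approx4.04\,\sigma$. Theorem~\ref{th:abm} gives
\[
\Delta(\kappa)>10\kappa\sigma\log(7/6)>1.54\,\kappa\sigma.
\]
For every $\kappa\ge2.7$, the ambiguity-averse firm therefore uses a wider band than a firm that trusts the reference prior.

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass:uni}, the two-sided cash problem with drift ambiguity has a unique optimal policy, and that policy is a band. With constant volatility, equality of the control costs is exactly the condition under which ambiguity narrows the band at all levels. Under Assumption~\ref{ass:aff}, the cheaper barrier reverses direction at most once.

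Several questions remain. First, Assumption~\ref{ass:uni} is only a sufficient condition, and it excludes models in which $g_-$ or $g_+$ stays bounded at the relevant end of the state space. Second, our proof of a single turning point uses affine drift, and we do not know whether a nonlinear drift can produce several. Finally, it would be useful to know whether convexity in $\kappa$ survives ambiguity about jump intensities, as in \citet{ADF26}.

\begin{thebibliography}{99}
\bibitem[Alvarez et al.(1997)]{ALL97} Alvarez, O., Lasry, J.-M. and Lions, P.-L. (1997). Convex viscosity solutions and state constraints. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 76, 265--288.
\bibitem[Archankul et al.(2023)]{AFHT} Archankul, A., Ferrari, G., Hellmann, T. and Thijssen, J.J.J. (2023). Singular control in a cash management model with ambiguity. arXiv:2309.12014. Statement numbers refer to the version containing the Dynkin game analysis.
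\bibitem[Azze et al.(2026)]{ADF26} Azze, A., D'Auria, B. and Ferrari, G. (2026). Robust ergodic control of jump-diffusion systems under drift and intensity uncertainty. arXiv:2605.24646.
\bibitem[Chakraborty et al.(2023)]{CCY23} Chakraborty, P., Cohen, A. and Young, V.R. (2023). Optimal dividends under model uncertainty. \emph{SIAM Journal on Financial Mathematics} 14, 497--524.
\bibitem[Chen and Epstein(2002)]{CE02} Chen, Z. and Epstein, L. (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70, 1403--1443.
\bibitem[Cohen(2019)]{Coh19} Cohen, A. (2019). Brownian control problems for a multiclass M/M/1 queueing problem with model uncertainty. \emph{Mathematics of Operations Research} 44. arXiv:1702.06479.
\bibitem[Cohen et al.(2022)]{CHS22} Cohen, A., Hening, A. and Sun, C. (2022). Optimal ergodic harvesting under ambiguity. \emph{SIAM Journal on Control and Optimization} 60. arXiv:2104.10626.
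\bibitem[Colesanti(2005)]{Col05} Colesanti, A. (2005). Brunn--Minkowski inequalities for variational functionals and related problems. \emph{Advances in Mathematics} 194, 105--140.
\bibitem[Gilboa and Schmeidler(1989)]{GS89} Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.
\bibitem[Gwee and Zervos(2025)]{GZ25} Gwee, J. and Zervos, M. (2025). A risk-sensitive ergodic singular stochastic control problem. arXiv:2509.09835.
\bibitem[Hansen and Sargent(2001)]{HS01} Hansen, L.P. and Sargent, T.J. (2001). Robust control and model uncertainty. \emph{American Economic Review} 91(2), 60--66.
\bibitem[Harrison and Taksar(1983)]{HT83} Harrison, J.M. and Taksar, M.I. (1983). Instantaneous control of Brownian motion. \emph{Mathematics of Operations Research} 8, 439--453.
\bibitem[Maccheroni et al.(2006)]{MMR06} Maccheroni, F., Marinacci, M. and Rustichini, A. (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica} 74, 1447--1498.
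\bibitem[Matom\"aki(2012)]{Mat12} Matom\"aki, P. (2012). On solvability of a two-sided singular control problem. \emph{Mathematical Methods of Operations Research} 76, 239--271.
\bibitem[Protter and Weinberger(1967)]{PW67} Protter, M.H. and Weinberger, H.F. (1967). \emph{Maximum Principles in Differential Equations}. Prentice-Hall.
\bibitem[Tanaka(1979)]{Tan79} Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Mathematical Journal} 9, 163--177.
\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:seven}}\label{app:seven}

If both strict inequalities hold, so does Assumption~\ref{ass:aff}. By Theorem~\ref{th:exist} and Lemma~\ref{lem:strict}, the restrictions of $V$ to $[a,x^*]$ and $[x^*,b]$ extend to functions $\varphi_\pm$ that solve \eqref{eq:seven}.

Conversely, take any solution of \eqref{eq:seven}. Lemma~\ref{lem:sign} applies to both linear equations, with $g(x)=c(x)-rpx$ up to a constant. If $\ch\le ru$, this function is non-increasing for $p=u$. Then $\varphi_+'\ge u$ to the left of $b$, contrary to $\varphi_+'(x^*)=0$. Hence $\ch>ru$ and, by symmetry, $\cc>r\ell$.

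For uniqueness we use the lemma with $p=0$, where $g=c$. The common value $\varphi_\pm''(x^*)$ is positive. Otherwise the lemma would give $\varphi_+'(b)\le0$ if $x^*\ge0$, and $\varphi_-'(a)\ge0$ if $x^*\le0$.

Suppose that $\varphi_-'$ has a zero in $(a,x^*)$, and let $y$ be the largest. Then $\varphi_-'<0$ on $(y,x^*)$, so $\varphi_-''(y)\le0$. If $y\le0$, the lemma gives $\varphi_-'(a)\ge0$, which is false. If $y>0$, it gives $\varphi_-'\le0$ on $[y,\infty)$, contrary to $\varphi_-'(x^*)=0<\varphi_-''(x^*)$. Thus $\varphi_-'<0$ on $[a,x^*)$ and, by symmetry, $\varphi_+'>0$ on $(x^*,b]$.

The two differential equations at $x^*$ show that $\varphi_-(x^*)=\varphi_+(x^*)$. Joining the functions at $x^*$ therefore gives a solution of \eqref{eq:fbp}, which is unique by Theorem~\ref{th:exist}. It determines $x^*$, and it determines $\varphi_\pm$ by uniqueness for linear initial value problems. \qed

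\section{Proof of Differentiability in Theorem~\ref{th:convex}}\label{app:diff}

The coefficients of \eqref{eq:Q} are bounded and measurable. Let $N$ solve the homogeneous equation with $N(a)=1$ and $N'(a)=0$. Its derivative satisfies an equation of the form \eqref{eq:volterra} with $f=\rho$, so $N'(b)>0$. Hence \eqref{eq:Q} has exactly one solution.

To include $\kappa=0$ we also use negative parameters. The construction of a solution of \eqref{eq:fbp} and the inequalities \eqref{eq:hjb} do not use the sign of $\kappa$. For each $\kappa<0$, fix such a solution and call its affine extension $V_\kappa$. The proofs of Lemmas~\ref{lem:comp} and~\ref{lem:strict}, and Steps~1 and~2 of the proof of Theorem~\ref{th:convex}, apply unchanged. So $\kappa\mapsto V_\kappa(x)$ is convex on $\R$.

Fix $\kappa\ge0$ and write $V=V_\kappa$, $Q=Q_\kappa$ and $z=\sigma V'$. For small $\delta$ of either sign, almost everywhere on $[a,b]$,
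\begin{align*}
e_\delta\triangleq\cN_{\kappa+\delta}(V+\delta Q)
={}&\kappa\big[h(z+\delta\sigma Q')-h(z)-\delta\sigma Q'h'(z)\big]\\
&+\delta\big[h(z+\delta\sigma Q')-h(z)\big].
\end{align*}
The function $h$ is locally Lipschitz and differentiable off a countable set, and $z$ is strictly increasing on $[a,b]$. Dominated convergence gives $\|e_\delta\|_{L^1}=o(|\delta|)$.

Let $\bar e_\delta$ be the mean of $e_\delta$ over $[a,b]$, and define $R$ by $\frac12\sigma^2R''=\bar e_\delta-e_\delta$ and $R(a)=R'(a)=0$. Then $R'(b)=0$ and $\|R\|_{C^1}=o(|\delta|)$. The function $\psi=V+\delta Q+R$ has boundary slopes $-\ell$ and $u$, and almost everywhere
\[
\cN_{\kappa+\delta}\psi=\bar e_\delta+\alpha(x)R'-\rho R+(\kappa+\delta)\big[h(\sigma\psi')-h(\sigma\psi'-\sigma R')\big].
\]
The right-hand side is continuous, so $\psi\in C^2[a,b]$. It is also uniformly $o(|\delta|)$. After adding a constant of size $o(|\delta|)$ to $\psi$, we may apply Lemma~\ref{lem:comp} and obtain
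\[
V_{\kappa+\delta}\le V_\kappa+\delta Q+o(|\delta|)\qquad\text{uniformly on }\R.
\]
Convexity and the same bound with $-\delta$ give
\[
V_{\kappa+\delta}\ge2V_\kappa-V_{\kappa-\delta}\ge V_\kappa+\delta Q-o(|\delta|).
\]
Hence $\partial_\kappa V_\kappa=Q_\kappa$. \qed

\end{document}
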